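# Hidden Convexity in the Linear Quadratic Regulator Is Rigid: A Unified Classification for Continuous-Time and Discrete-Time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous time, the substitution $Y=KX$ makes every Linear Quadratic Regulator (LQR) cost convex, whatever the weights. In discrete time, it does so only after the Lyapunov equation is relaxed. We ask which changes of variables make all LQR costs convex at once, with no relaxation. We show that every controllable system with at least two independent inputs has exactly two, up to affine maps, in either time model. Both are explicit, and both linearize the Lyapunov equation. The classification covers all smooth changes of variables. Single-input systems behave differently: they have a continuum of convexifications, some of which remove the stability constraint entirely.

## 1 Introduction

Policy optimization for LQR is nonconvex, yet gradient methods solve it globally [1]. A standard explanation is *hidden convexity*. In continuous time, the change of variables $Y=KX$ [2, 3] identifies the stabilizing gains with a convex set [4], on which the cost is convex. This fact underlies several proofs of gradient dominance [5, 6]. Watanabe and Zheng [7] extend the argument to discrete time. They observe that $Y=KX$ leaves the discrete-time Lyapunov equation nonlinear [7, Example 5], so they relax it to an inequality and use nonsmooth calculus.

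Two questions remain. First, does the need for a relaxation come from discrete time, or from the substitution? Second, how much freedom is there in choosing the substitution? A different one might remove the stability constraint, or serve several noise covariances at once.

Earlier work concerns existence. A *single* LQR cost becomes quadratic in suitable coordinates, by results of Boumal, Criscitiello and Rebjock [8] and Sontag [9], but those coordinates depend on the weights. Lee [10] studies when $Y=KG$ preserves convex constraints on the gain, and finds obstructions to LMI reformulations. For dynamic controllers, three known convex parameterizations are affinely equivalent [11]. We know of no result that determines *all* convexifications of LQR.

**Our contributions.** First, we construct two exact convexifications in a form common to both time models (Theorem 1). The construction is elementary. It rests on the Cayley transform, which is classical in Riccati theory [12].

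Second, we prove our main result: with two or more inputs, there are no others (Theorem 2). No algebraic form is assumed for the change of variables. It follows that neither the stability constraint nor the dependence on the noise covariance can be removed (Corollary 1). The condition on the number of inputs is sharp (Proposition 1).

| Result | Time model | Independent of the weights | No relaxation | Classification |
|---|---|---|---|---|
| [2, 4–6] | Continuous | Yes | Yes | No |
| [7] | Both | Yes, up to a linear shift | No | No |
| [8, 9] | General costs | No | Yes | No |
| Theorems 1 and 2 | Both | Yes | Yes | Yes, for $m\ge2$ |

**Notation and paper organization.** We write $\langle U,V\rangle=\operatorname{Tr}(U^\top V)$, and $x^*$ for the conjugate transpose. "Generic" means outside a proper algebraic subset. Section 2 formulates the problem and Section 3 states the results. Section 4 derives Theorem 2 from two key lemmas, which Section 5 proves. The appendices contain the remaining proofs, including the case $n=m=2$.

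## 2 Problem formulation

Consider $\dot x=Ax+Bu$ (CT) or $x_{t+1}=Ax_t+Bu_t$ (DT), with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $\mathbb E[x_0x_0^\top]=W$. The following assumption holds throughout.

**Assumption 1.** The pair $(A,B)$ is controllable, $\operatorname{rank}B=m$, and $W\succ0$.

Let $\mathcal K$ be the set of gains for which $F=A+BK$ is stable. For $K\in\mathcal K$, let $X=X_K\succ0$ solve
$$FX+XF^\top+W=0\quad\text{(CT)},\qquad FXF^\top-X+W=0\quad\text{(DT)}.\tag{1}$$
The LQR cost with weight $M\succeq0$ on $(x,u)$ is
$$J_M(K)=\langle M,\Sigma_K\rangle,\qquad \Sigma_K=\begin{bmatrix}I\\K\end{bmatrix}X_K\begin{bmatrix}I\\K\end{bmatrix}^\top .$$
We allow cross terms in $M$, so that the class of costs is invariant under a preliminary feedback.

**Definition 1.** A *convexification* is a smooth diffeomorphism $c:\mathcal K\to\Omega$, onto an open convex subset of an $mn$-dimensional affine space, such that $J_M\circ c^{-1}$ is convex for every $M\succeq0$. Two convexifications are *equivalent* if they differ by an affine bijection.

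Given $c$, we regard $K$, $F$, $X$ and $\Sigma$ as functions of $\xi\in\Omega$. From now on, dots denote derivatives along a line $\xi+th$. All costs are convex exactly when $\ddot\Sigma\succeq0$ along every line. Direct differentiation gives
$$\begin{bmatrix}I&0\\-K&I\end{bmatrix}\ddot\Sigma\begin{bmatrix}I&0\\-K&I\end{bmatrix}^\top=\begin{bmatrix}\ddot X&H^\top\\H&2\dot KX\dot K^\top\end{bmatrix},\qquad H=\ddot KX+2\dot K\dot X.\tag{2}$$
In particular, $\ddot\Sigma\ne0$ whenever $h\neq0$.

## 3 A unified classification of convexifications

### 3.1 A symmetric form of the Lyapunov equation

Define
$$E_1=[\,I\ \ 0\,],\quad E_2=[\,A\ \ B\,]\quad\text{(CT)},\qquad E_1=\tfrac1{\sqrt2}[\,A+I\ \ B\,],\quad E_2=\tfrac1{\sqrt2}[\,A-I\ \ B\,]\quad\text{(DT)}.$$
Both equations in (1) then read
$$E_1\Sigma E_2^\top+E_2\Sigma E_1^\top+W=0.\tag{3}$$

**Lemma 1.** Every solution $\Sigma\succeq0$ of (3) has rank at least $n$. Those of rank $n$ are exactly the matrices $\Sigma_K$ with $K\in\mathcal K$.

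*Proof.* Let $X$ be the upper left block of $\Sigma$. In DT, (3) gives $X\succeq W$. In CT, $Xv=0$ gives $\Sigma E_1^\top v=0$, hence $v^\top Wv=0$. So $X\succ0$ in both cases. If the rank is $n$, then $\Sigma=[I;K]X[I;K]^\top$ for a unique $K$. Equation (3) becomes (1), and Lyapunov's theorem gives $K\in\mathcal K$. ∎

**Theorem 1 (Two exact convexifications).** Let $\{i,j\}=\{1,2\}$. In both time models, $c_i(K)=\Sigma_KE_i^\top$ is a convexification onto
$$\Omega_i=\{T\in\mathbb R^{(n+m)\times n}: E_iT=(E_iT)^\top\succ0,\ \ E_jT+(E_jT)^\top+W=0\}.$$
Moreover, $c_1$ and $c_2$ are not equivalent.

*Proof.* Up to scale, $E_i[I;K]$ is $I$, $F$ or $F\pm I$, so it is invertible on $\mathcal K$. Hence $T=c_i(K)$ lies in $\Omega_i$ and
$$\Sigma_K=T(E_iT)^{-1}T^\top.\tag{4}$$
Conversely, for $T\in\Omega_i$, the right side of (4) is a rank-$n$ positive semidefinite solution of (3) with $\Sigma E_i^\top=T$. By Lemma 1, $c_i$ is a bijection onto $\Omega_i$, and its inverse $[G;Y]\mapsto YG^{-1}$ is smooth. By (4), each $J_M$ is a matrix-fractional function of $T$, hence convex.

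If $c_1$ and $c_2$ were equivalent, then $E_1\ddot\Sigma=E_2\ddot\Sigma=0$. Since $\ker E_1\cap\ker E_2=0$, this contradicts (2). ∎

Explicitly, the new variables are $G$ and $KG$, where
$$G=X\ \text{ or }\ XF^\top\quad\text{(CT)},\qquad G=X(F+I)^\top\ \text{ or }\ X(F-I)^\top\quad\text{(DT, up to scale)}.$$

**Example 1.** For $x_{t+1}=x_t+u_t$ with $W=1$, we have $\mathcal K=(-2,0)$ and $X=-1/(k(k+2))$. The map $c_1$ is equivalent to $\xi=-1/k\in(1/2,\infty)$. The cost with weights $q,r$ becomes the convex function $(q\xi^2+r)/(2\xi-1)$.

### 3.2 Rigidity for multi-input systems

**Theorem 2 (Rigidity of hidden convexity).** Let $m\ge2$. In both time models, every convexification is equivalent to $c_1$ or to $c_2$.

**Corollary 1.** Let $m\ge2$.

1. No convexification maps $\mathcal K$ onto the whole space.
2. If one map is a convexification for two covariances $W,W'\succ0$, then $W'$ is a multiple of $W$.

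### 3.3 Discussion of the single-input case

Let $\mathcal R=\{\Gamma\succeq0: E_1\Gamma E_2^\top+E_2\Gamma E_1^\top=0\}$.

**Proposition 1.** Let $m=1$. For each nonzero $\Gamma\in\mathcal R$, the map $K\mapsto\Sigma_K\bmod\mathbb R\Gamma$ is a convexification. The rays of $\mathcal R$ give an $n$-parameter family of inequivalent convexifications. Those with $\Gamma\succ0$ are onto the whole space. In DT, one of the latter is $K\mapsto(K-K^\star)X_K$, for any fixed $K^\star\in\mathcal K$.

Thus, for single-input discrete-time systems, the shifted variable $Y=(K-K^\star)X$ of [7] is by itself an unconstrained convex coordinate. By Corollary 1, no such coordinate exists once a second input is added. Appendix A proves both statements.

## 4 Proof of Theorem 2 via two key lemmas

**Reduction to continuous time.** Choose an invertible $U$ with $E_1U^{-1}=[\,I\ \ 0\,]$, and write $E_2U^{-1}=[\,\tilde A\ \ \tilde B\,]$. By controllability, every nontrivial complex combination of $E_1$ and $E_2$ has full row rank. Also $\ker E_1\cap\ker E_2=0$. So $(\tilde A,\tilde B)$ satisfies Assumption 1.

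By Lemma 1, $\Sigma\mapsto U\Sigma U^\top$ induces a diffeomorphism from $\mathcal K$ onto the CT stabilizing gains of $(\tilde A,\tilde B)$. It preserves the class of costs, and it preserves $c_1$ and $c_2$ up to equivalence. We therefore work in CT. The same reduction applies with $E_1$ and $E_2$ exchanged.

Fix a convexification with $m\geq2$. Appendix B treats $n=2$, so assume $n\ge3$. Define the $m$-dimensional spaces
$$\mathcal X(\mu)=\{x\in\mathbb C^n:(\mu I-A)x\in B\mathbb C^m\}.$$
We will use the following fact.

> **(S)** If each nonzero $x\in\mathcal X(i\omega)$ is an eigenvector of $L$, for infinitely many $\omega$, then $L$ is scalar.

Indeed, one eigenspace of $L$ then contains infinitely many of the spaces $\mathcal X(i\omega)=(i\omega I-F)^{-1}B\mathbb C^m$. These span $\mathbb C^n$ by controllability.

**Lemma 2.** There are affine maps $G,Y$ on $\Omega$ with $G$ invertible and $K=YG^{-1}$. With $Z=AG+BY=FG$, there is a real rational matrix $C(s)$, independent of $\xi$ and with $\det C\not\equiv0$, such that
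$$(Z+sG)\,C(s)+C(-s)^\top(Z-sG)^\top+W=0\quad\text{on }\Omega.\tag{5}$$

**Lemma 3.** For each $\omega>0$ and each $x$ in some nonempty open subset of $\mathcal X(i\omega)$, there are a direction $h$ and a vector $a\in\mathbb C^n\setminus\{0\}$ with
$$\dot G=\operatorname{Re}(xa^\top),\qquad\dot Z=\operatorname{Re}(i\omega\,xa^\top).$$

**Proof of Theorem 2 for $n\ge3$.** Take $\mu=i\omega$ with $C(\pm\mu)$ finite and invertible. Differentiate (5) in the direction given by Lemma 3. With $x'=\bar x$ and $a'=\bar a$, we get
$$(s+\mu)\big[xa^\top C(s)-C(-s)^\top a'x'^\top\big]+(s-\mu)\big[x'a'^\top C(s)-C(-s)^\top ax^\top\big]=0.\tag{6}$$
At $s=\mu$, this shows that $C(\mu)^\top a$ is a nonzero real multiple of $\bar x$. After rescaling $h$,
$$a=C(\mu)^{-\top}x',\qquad a'=C(-\mu)^{-\top}x.$$
Now (6) is sesquilinear in $x$ and holds on an open set. By polarization, it holds for all $x\in\mathcal X(\mu)$ and $x'\in\mathcal X(-\mu)$.

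Fix a real $s$ with $C(\pm s)$ finite and invertible. For generic $x$, we can choose $x'$ outside $\operatorname{span}\{x,C(-s)^\top a'\}$. This is clear if $m\ge3$. If $m=2$, it suffices that $x\notin\mathcal X(-\mu)$. That holds generically, since $\mathcal X(\mu)=\mathcal X(-\mu)$ would make $\operatorname{Im}B$ invariant under $A$, contradicting controllability.

Multiply (6) on the left by a covector that annihilates $x$ and $C(-s)^\top a'$ but not $x'$. We find that $C(s)^{-\top}x$ is parallel to $a'$, which does not depend on $s$. So for two such values $s$ and $s_0$, every nonzero $x\in\mathcal X(\mu)$ is an eigenvector of $C(s_0)^\top C(s)^{-\top}$. By (S), $C(s)=\gamma(s)C(s_0)$ with $\gamma$ scalar.

Replace $(G,Y)$ by $(GC(s_0),YC(s_0))$, so that $C=\gamma I$. For independent $x$ and $x'$, the coefficient of $xx'^\top$ in (6) gives $\gamma(s)/\gamma(\mu)=\gamma(-s)/\gamma(-\mu)$. So $\gamma$ is even or odd. Evaluate (5) at a generic real $s$.

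- If $\gamma$ is even, then $G=G^\top$ and $\gamma(s)(Z+Z^\top)=-W$. Hence $\gamma(s)G$ solves (1), and $c_1(K)=\gamma(s)[G;Y]$.
- If $\gamma$ is odd, then $Z=Z^\top$ and $s\gamma(s)(G+G^\top)=-W$. Hence $s\gamma(s)GF^{-\top}$ solves (1), and $c_2(K)=s\gamma(s)[G;Y]$.

In either case one of the $c_i$ is affine in $\xi$, as claimed. ∎

## 5 Proof of the key lemmas

We first show that a convexification is rational on certain faces of $\mathcal K$. We then show that it sends gains with a pair of imaginary closed-loop poles to infinity. Its residues there yield both lemmas.

### 5.1 Local structure

This subsection needs only $m\ge2$. For $K_0\in\mathcal K$ and a subspace $\mathcal U\subseteq\mathbb R^m$, we call
$$\{K\in\mathcal K:\operatorname{Im}(K-K_0)\subseteq\mathcal U\}$$
a *face*. It is the zero set of the cost that penalizes the component of $u-K_0x$ in $\mathcal U^\perp$. Its image in $\Omega$ is thus a convex submanifold, and so is open in its affine hull.

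A face is *single-input* if $\dim\mathcal U=1$. For real $\lambda$ and $w\ne0$, the set
$$\mathcal F(w,\lambda)=\{K\in\mathcal K:w^\top F=\lambda w^\top\}$$
is a face whenever it is nonempty. In that case $B^\top w\neq0$, by controllability.

**Lemma 4.**

1. There is a unique smooth $\Theta\in\mathbb R^{n\times n}$, linear in $h$, with $\ddot K=-2\dot K\Theta$.
2. Fix $\xi_0$, with gain $K_0$. Put $G_0=I+\Theta_{\xi_0}[\xi-\xi_0]$ and $Y_0=K_0G_0+dK_{\xi_0}[\xi-\xi_0]$. Along segments from $\xi_0$ in a single-input face, $\dot G_0=\Theta G_0$, the matrix $G_0$ is invertible, and $Y_0=KG_0$.
3. Put $N=\dot X-\Theta X$. At a point of $\mathcal F(w,\lambda)$, both $Nw$ and $w^\top\ddot Xw$ depend on $h$ only through $d=\dot K^\top B^\top w$. In particular, $Xw$ is affine in $\xi$ on $\mathcal F(w,\lambda)$.

*Proof.* 1) Since (2) is positive semidefinite, $p^\top\dot K=0$ implies $p^\top\ddot K=0$. Let $d_1^\top,\dots,d_m^\top$ be the rows of $\dot K$. A column $q$ of $\ddot K$ is quadratic in these rows. As $q_i=0$ when $d_i=0$, we may write $q_i=\sum_jd_i^\top S_{ij}d_j$.

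For $i\ne l$, we also have $q_i=tq_l$ whenever $d_i=td_l$. Comparing coefficients shows that $S_{ij}=S_j$ is independent of $i\ne j$, and that $d_i^\top S_{ii}d_i=d_i^\top S_id_i$. So $q=\dot K\sum_jS_jd_j$. The mixed terms of $q$ determine each $S_j$, because $m\ge2$.

2) Use subscripts for directions, so that $K_{hg}=-K_h\Theta_g-K_g\Theta_h$. Let $K_h$ have rank one, and take $p\neq0$ with $p^\top K_h=0$. Computing $p^\top K_{hhg}$ in two orders gives
$$2p^\top K_g\Theta_h^2=p^\top K_g(\Theta_h^2-\partial_h\Theta_h)\quad\text{for all }g.$$
Thus $\dot\Theta=-\Theta^2$ along the segment. The matrix $D=\Theta G_0-\dot G_0$ vanishes at $\xi_0$ and satisfies $\dot D=-\Theta D$, so it is zero. Hence $G_0$ solves a linear differential equation and stays invertible. The second derivative of $KG_0$ vanishes, which gives $KG_0=Y_0$.

3) We have $H=2\dot KN$ in (2). Differentiating (1) twice gives $F\ddot X+\ddot XF^\top+BH+H^\top B^\top=0$. Hence
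$$0\le|\lambda|\,w^\top\ddot Xw=2d^\top Nw\quad\text{for all }h.$$
Suppose $d(h)=0$, and apply this inequality to $h'+th$ for all real $t$. We get $d(h')^\top N(h)w=0$. Since $d(h')$ is arbitrary, $N(h)w=0$. Along the face we have $d=0$, so $\ddot X\succeq0$ gives $\ddot Xw=0$. ∎

By part 2, $K$ is a rational function of $\xi$ on each single-input face. So $\xi$ is analytic in each entry of $K$ separately. Moving one entry at a time in the connected set $\mathcal K$ gives an *identity principle*: a polynomial identity in $(\xi,K,X)$ that holds on a nonempty open set holds on all of $\Omega$.

On the single-input face $K=K_0+uk^\top$, we use the affine coordinate $y\in\mathbb R^n$ defined by $dK_{\xi_0}[\xi-\xi_0]=uy^\top$. Part 2 gives $y=G_0^\top k$. Thus, as rational functions,
$$y=(I-P(u,k))^{-1}k,\tag{7}$$
where $P$ is bilinear in $(u,k)$ and continuous in $K_0$.

### 5.2 Behavior at the stability boundary

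Now let $n\geq3$. Let $\Delta=\prod_{i<j}(-\lambda_i-\lambda_j)$, where the $\lambda_i$ are the eigenvalues of $F$. It is positive on $\mathcal K$. As a polynomial in the coefficients of the characteristic polynomial, $\Delta$ has degree $n-1$. It is irreducible, since permutations act transitively on its factors. By pole placement, the same holds for $\Delta$ as a polynomial in $k$ whenever $(F_0,Bu)$ is controllable.

**Lemma 5.** Let $F_0=A+BK_0$ have distinct real eigenvalues, and let $u$ be generic. Then $\rho=\Delta\, y$ is regular and nonzero at generic points of $\{k:\Delta=0\}$.

*Proof.* The pair $(F_0,Bu)$ is controllable for generic $u$, and $\Delta(u,0)$ is a nonzero constant. So $\Delta(u,k)$ is irreducible. Let $\chi(u,k)$ be the least common denominator of (7).

Take $(w,\lambda)$ near a left eigenpair of $F_0$. Put
$$k=(\lambda I-F_0^\top)w,\qquad v=(\lambda I+F_0^\top)^{-1}k.$$
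The vector $k$ is small. Hence $K_0+uk^\top\in\mathcal F(w,\lambda)$ for $u$ in an open subset of the hyperplane $w^\top Bu=1$. There (1) gives $Xw=-(F+\lambda I)^{-1}Ww$, and so
$$k^\top Xw=-\frac{v^\top Ww}{1+v^\top Bu}.\tag{8}$$
By Lemma 4(3), this is an affine function of $uy^\top$. That identity is rational in $u$, so it extends to the whole hyperplane.

For generic $(k,\lambda)$, we have $v^\top Ww\ne0$, and $B^\top v$, $B^\top w$ are independent. To see the first, take $k$ to be a left eigenvector of $F_0$. For the second, take a sum of two left eigenvectors whose images under $B^\top$ are independent.

Thus (8) has a pole, and $\chi$ vanishes where $w^\top Bu=1=-v^\top Bu$. At these points $F$ has eigenvalues $\pm\lambda$, so $\Delta=0$. As $(k,\lambda)$ varies, they fill a set of dimension $n+m-1$. Hence $\Delta$ divides $\chi$, and $y$ has a pole along $\Delta=0$ for generic $u$. The pole is simple because $\deg_k\chi\le n<2(n-1)$. ∎

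Fix such $K_0$ and $u$, and put $\beta=Bu$. Identify $f\in\mathbb R^n$ with the polynomial $f^\top\operatorname{adj}(sI-F_0)\beta$, and write $|f|^2=f^\top Wf$. Then $\beta^\perp$ consists of the polynomials of degree at most $n-2$. On it, $F_0^\top$ acts as multiplication by $s$.

Let $k_*=k_*(\omega,q)$ be the boundary gain with characteristic polynomial $(s^2+\omega^2)q(s)$, where $\omega>0$ and $q$ is monic and Hurwitz. For the eigenvalue $i\omega$, a right eigenvector is $x=(i\omega I-F_0)^{-1}\beta$, and a left eigenvector is $(s+i\omega)q(s)$. Put $\zeta=(x,K_0x+u)$.

At a nearby gain whose critical poles have real part $-\varepsilon$, the spectral decomposition of (1) gives
$$\Sigma\sim\frac{|sq|^2+\omega^2|q|^2}{2\varepsilon\,q(i\omega)q(-i\omega)}\,\Gamma_\omega,\qquad \Delta\sim2\varepsilon\,q(i\omega)q(-i\omega)\,\Delta_q .$$
Here $\Gamma_\omega$ is a positive multiple of $\operatorname{Re}\zeta\zeta^*$ that does not depend on $q$, and $\Delta_q>0$ is the analogue of $\Delta$ for $q$. Therefore, as $k\to k_*$,
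$$\Delta\,\Sigma\to\alpha\,\Gamma_\omega,\qquad \alpha=\Delta_q\,(|sq|^2+\omega^2|q|^2).\tag{9}$$

**Lemma 6.** Among the gains $k_*(\omega,q)$ at which $\rho$ is regular and nonzero, $\rho/\alpha$ depends only on $\omega$.

*Proof.* Let $k_*$ and $k_*'$ be two such gains with the same $\omega$, and with values $(\rho,\alpha)$ and $(\rho',\alpha')$. Take $y_1$ in the face and $t\ge0$. Apply convexity to $(1-t\Delta)y_1+t\Delta\,y(k)$, and let $k\to k_*'$. This shows that the ray $y_1+t\rho'$ lies in the face, and that
$$\Sigma(y_1+t\rho')\preceq\Sigma(y_1)+t\alpha'\Gamma_\omega.\tag{10}$$

On the face, $J=(k-k_*)^\top X(k-k_*)$ is an LQR cost whose weight annihilates $\zeta$. By (10), $J\le J(y_1)$ on the ray. Since $X=O(1/\Delta)$, we can make $J(y_1)$ arbitrarily small by approaching $k_*$ transversally to the boundary. Also, (1) bounds $X$ below by a positive multiple of $I$ on bounded sets of gains. By connectedness, the gains along the entire ray then stay arbitrarily close to $k_*$.

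So $y/\operatorname{Tr}\Sigma$ is arbitrarily close to $\rho/(\alpha\operatorname{Tr}\Gamma_\omega)$ on the ray. By (10), its limit points as $t\to\infty$ have the form $\kappa\rho'/(\alpha'\operatorname{Tr}\Gamma_\omega)$ with $\kappa\ge1$. Thus $\rho/\alpha=\kappa\rho'/\alpha'$ for some $\kappa\ge1$. Exchanging the two gains gives $\kappa=1$. ∎

**Lemma 7.** For some $K_0$, $u$ and $k$, the vectors $k,Pk,\dots,P^{n-1}k$ are independent, where $P=P(u,k)$.

*Proof.* Take $K_0$ as in Lemma 5. We can choose the generic $u$ so that $|F_0^\top q|^2$ and $|q|^2$ are not proportional on $\beta^\perp$. Otherwise the constant of proportionality would not depend on $u$, since any two of the hyperplanes $\beta^\perp$ meet nontrivially. Their union has interior, so $F_0WF_0^\top$ would be a multiple of $W$. All eigenvalues of $F_0$ would then have the same modulus, which is false.

Suppose the vectors are dependent for every $k$. By (7), $y(tk)$ is then a ratio of polynomials in $t$ of degree at most $n-1$. For generic $k$, Lemma 5 forces the denominator to be a constant multiple of $\Delta(tk)$. Hence $\rho$ is a polynomial in $k$ of degree at most $n-1$.

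It follows that $\rho(k_*(\omega,q))$ has degree at most $n-1$ in $\omega^2$. By our choice of $u$, there are two values of $q$ for which the polynomials $\alpha$ in (9), both linear in $\omega^2$, are coprime. Lemma 6 then shows that $\rho/\alpha$ is a polynomial in $\omega^2$ of degree at most $n-2$.

Its $n$ components are therefore dependent. So for some $\eta\ne0$, the polynomial $\eta^\top\rho$ vanishes on an open piece of $\{\Delta=0\}$. By irreducibility and degree, it is a constant multiple of $\Delta$. Then $\eta^\top y$ is constant, which is impossible because $y$ is a coordinate system on the face. ∎

### 5.3 Proof of Lemma 2

**Step 1: the matrix fraction.** The condition in Lemma 7 is open and invariant under scaling of $k$. So there are a basis $u_1,\dots,u_m$ and an open set $\mathcal O$ of small vectors such that it holds for each $u_l$, each $k\in\mathcal O$ and each base gain near $K_0$. Let $p_1,\dots,p_m$ be the dual basis. Take $(G,Y)=(G_0,Y_0)$ at $K_0$.

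Fix $j$ and $k\in\mathcal O$. The face $\mathcal H=\{K:p_j^\top(K-K_0)=k^\top\}$ contains the curves
$$t\mapsto K_0+(u_j+tu_l)k^\top,\qquad l\ne j.$$
Apply (7) at the base gain $K_0+u_jk^\top$. The Taylor coefficients of the $l$-th curve in $\Omega$ are $k,Pk,P^2k,\dots$, so this curve affinely spans its single-input face. Together, the curves affinely span $\mathcal H$.

On these curves $K-K_0$ has rank one, so $Y=KG$ by Lemma 4(2). The affine function $p_j^\top(Y-K_0G)-k^\top G$ therefore vanishes on the curves, and hence on $\mathcal H$. That is, $p_j^\top(Y-KG)=0$ on $\mathcal H$.

Thus $Y=KG$ on the open set of gains $K_0+\sum_ju_jk_j^\top$ with all $k_j\in\mathcal O$. By the identity principle, $Y=KG$ on $\Omega$. Differentiating twice gives $\dot K(\dot G-\Theta G)=0$. Uniqueness in Lemma 4(1) yields $\dot G=\Theta G$, so $G$ is invertible everywhere.

**Step 2: the identity at real $s=\lambda<0$.** The derivative of $G^{-1}Xw$ is $G^{-1}Nw$. By Lemma 4(3), $G^{-1}Xw$ has a constant value $e(w)$ on $\mathcal F(w,\lambda)$.

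By the Brunovský form [13], some stabilizing gain has two left eigenvectors for $\lambda$ whose images under $B^\top$ are independent. Every nearby pair $(w_1,w_2)$ is realized by a nearby gain, which can be chosen smoothly. So $e$ is smooth near these vectors and their sum, and $e(w_1+w_2)=e(w_1)+e(w_2)$. Differentiating in $w_1$ and in $w_2$ shows that $de$ is a constant matrix $C$. By homogeneity, $e(w)=Cw$ near $w_1$, $w_2$ and $w_1+w_2$.

Consider the affine maps
$$\Phi=(Z+\lambda G)C+W,\qquad V=(Z-\lambda G)^\top.$$
For $w$ as above, the face $\mathcal F(w,\lambda)$ is $\{Vw=0\}$. On it, $\Phi w=(F+\lambda I)Xw+Ww=0$. Hence $\Phi w=L(w)Vw$ for a matrix $L(w)$ independent of $\xi$.

The map $\xi\mapsto(Vw_1,Vw_2)$ has surjective linear part, because at a zero its derivative is $(G^\top\dot K^\top B^\top w_j)_{j=1,2}$. Additivity in $w$ thus gives $L(w_1)=L(w_1+w_2)=L(w_2)$. So $L$ is constant, say $L=-\tilde C^\top$, and
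$$(Z+\lambda G)C+\tilde C^\top(Z-\lambda G)^\top+W=0\quad\text{on }\Omega.\tag{11}$$

**Step 3: continuation in $s$.** The solution $(C,\tilde C)$ of (11) is unique. Indeed, (11) forces $GCw=Xw$ on $\mathcal F(w,\lambda)$, which determines $C$. A gain for which $\lambda$ is not an eigenvalue then determines $\tilde C$.

Since $G$ and $Z$ are affine, (11) is a finite linear system in $(C,\tilde C)$ with coefficients polynomial in $\lambda$. It is uniquely solvable for all $\lambda<0$, hence also over $\mathbb R(s)$. Transposing and replacing $s$ by $-s$ shows that $\tilde C(s)=C(-s)$. This is (5).

At $s=i\omega$, (5) says that $(Z+i\omega G)C(i\omega)$ has Hermitian part $-W/2$. So $\det C\not\equiv0$. ∎

### 5.4 Proof of Lemma 3

Take $K_0$ and $u$ as in Lemma 5, and take $\omega$ generic. Let $h$ be the direction $\rho/\alpha$ of Lemma 6. Multiply $Y=KG$ by $\Delta$, and let $k\to k_*(\omega,q)$. This gives $\dot Y=(K_0+uk_*^\top)\dot G$ for generic $q$.

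As $q$ varies, $k_*$ fills an open subset of $\{k:k^\top x=1\}$. Hence the range of $\dot G$ lies in $\operatorname{span}\{\operatorname{Re}x,\operatorname{Im}x\}$, and $[\dot G;\dot Y]=\operatorname{Re}(\zeta a^\top)$ for some $a$. We have $a\ne0$ because $\dot K\ne0$. Since $[A\ \ B]\zeta=i\omega x$, the direction $h$ has the required form.

The vectors $\operatorname{Re}x$ and $\operatorname{Im}x$ are independent whenever $(F_0,Bu)$ is controllable. Normalizing $h$ and passing to the limit, we obtain the conclusion for all such $u$ and all $\omega>0$. Finally, every nearby element of $\ker[A-i\omega I\ \ B]$ has the form $(x',K_0'x'+u)$ with $K_0'$ near $K_0$. This gives an open set of vectors $x$. ∎

## 6 Conclusion

Multi-input LQR has exactly two weight-independent convexifications, and they take the same form in continuous and discrete time. The freedom available depends on the number of inputs and not on the time model. Our proof uses $W\succ0$ and weights with cross terms. It does not classify changes of variables that serve only block-diagonal weights, nor lifts with additional variables.

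## References

[1] M. Fazel, R. Ge, S. Kakade, M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. ICML, 2018.

[2] J. Bernussou, P. L. D. Peres, J. C. Geromel. A linear programming oriented procedure for quadratic stabilization of uncertain systems. *Systems & Control Letters*, 1989.

[3] S. Boyd, L. El Ghaoui, E. Feron, V. Balakrishnan. *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[4] A. Ohara, T. Kitamori. Geometric structures of stable state feedback systems. *IEEE Trans. Automatic Control*, 1993.

[5] H. Mohammadi, A. Zare, M. Soltanolkotabi, M. Jovanović. Global exponential convergence of gradient methods over the nonconvex landscape of the linear quadratic regulator. CDC, 2019.

[6] Y. Watanabe, Y. Zheng. Revisiting strong duality, hidden convexity, and gradient dominance in the linear quadratic regulator. arXiv:2503.10964.

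[7] Y. Watanabe, Y. Zheng. Gradient dominance in the linear quadratic regulator: A unified analysis for continuous-time and discrete-time systems. arXiv:2602.22577.

[8] N. Boumal, C. Criscitiello, Q. Rebjock. Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares. Preprint, 2026.

[9] E. D. Sontag. Smooth globally PŁ functions are nonlinear least-squares, and so are their gradient-dominated cousins. arXiv:2608.08849.

[10] D. Lee. When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification. arXiv:2612.42821.

[11] Y. Zheng, L. Furieri, A. Papachristodoulou, N. Li, M. Kamgarpour. On the equivalence of Youla, system-level, and input-output parameterizations. *IEEE Trans. Automatic Control*, 2021.

[12] P. Lancaster, L. Rodman. *Algebraic Riccati Equations*. Oxford, 1995.

[13] P. Brunovský. A classification of linear controllable systems. *Kybernetika*, 1970.

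## Appendix A. Technical proofs for Section 3

### A.1 Proof of Corollary 1

By Theorem 2 and the reduction in Section 4, we may assume that the convexification is $c_1$ in CT.

1) The matrix $X$ is affine in $\xi$ and positive definite. It is not constant, since otherwise $B\dot KX$ would be skew for every $\dot K$. So $\Omega$ is not the whole space.

2) By Theorem 2 applied to $W'$, the matrices $G'$ and $KG'$ are affine in $\xi$, where $G'=X'$ or $G'=X'F^\top$. As in Section 5.3, both $G'$ and $X$ solve $\dot G=\Theta G$. Hence $G'=XL$ with $L$ constant.

If $G'=X'F^\top$, then $XL+L^\top X=-W'$. So $L$ is Hurwitz and $X$ is constant, a contradiction.

If $G'=X'$, then $\dot XL$ is symmetric and $\frac{d}{dt}(FX)L$ is skew. For $\zeta=(x,v)\in\ker[A-i\omega I\ \ B]$, the direction $\operatorname{Re}(\zeta x^*)$ is tangent to $\Omega_1$. In this direction, the two conditions say that $xx^*L$ is Hermitian. So $x$ is an eigenvector of $L^\top$, and $L$ is scalar by (S). Thus $W'$ is a multiple of $W$. ∎

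### A.2 Proof of Proposition 1

The symmetric solutions of (3) form an affine space of dimension $n+1$. For $K\in\mathcal K$, put $\ell=[-K\ \ 1]^\top$. Then $\ell^\top\Gamma\ell>0$. Otherwise $\Gamma$ would come from a solution of (1) with $W=0$, and would vanish. Hence $\Sigma_K+t\Gamma\succeq0$ exactly when $t\ge0$.

Conversely, from any positive semidefinite solution of (3), subtract the largest multiple of $\Gamma$ that keeps it positive semidefinite. By Lemma 1, the result is some $\Sigma_K$. So the map is a bijection onto the projection of a convex set. It is an immersion because $\ell^\top\dot\Sigma\ell=0$ and $\dot\Sigma\neq0$. Each convex combination of $\Sigma_{K_1}$ and $\Sigma_{K_2}$ equals $\Sigma_K+t\Gamma$ with $t\ge0$, so every $J_M$ is convex.

Along lines, $\ddot\Sigma$ is a nonzero multiple of $\Gamma$. Different rays therefore give inequivalent maps. If $\Gamma\succ0$, every class modulo $\Gamma$ contains a positive definite matrix, so the map is onto.

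The cone $\mathcal R$ contains $\operatorname{Re}\zeta\zeta^*$ for all $\zeta\in\ker(E_2-i\omega E_1)$. These vectors span $\mathbb C^{n+1}$ by controllability. So $\mathcal R$ contains a positive definite matrix and has dimension $n+1$.

In DT, let $X_B\succ0$ be the controllability Gramian of $(A+BK^\star,B)$. Then
$$\Gamma=[I;K^\star]X_B[I;K^\star]^\top+\operatorname{diag}(0,1)$$
is a positive definite element of $\mathcal R$. On the span of $\mathcal R$, the map $\Sigma\mapsto[-K^\star\ \ 1]\,\Sigma\,[I;0]$ has kernel $\mathbb R\Gamma$. This map sends $\Sigma_K$ to $(K-K^\star)X_K$. ∎

## Appendix B. Proof of Theorem 2 for $n=m=2$

**Step 1: a concavity property.** Along a line in a single-input face, let $b$ solve $\dot b=\Theta b$. By Lemma 4(2), $b$ and $Fb$ are affine. With $v=X^{-1}b$,
$$\tfrac{d^2}{dt^2}\,b^\top X^{-1}b=v^\top(2N^\top X^{-1}N-\ddot X)v\le0.$$
For invertible $\dot K$, the inequality $\ddot X\succeq2N^\top X^{-1}N$ is the Schur complement of (2). It extends to all directions by continuity.

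**Step 2: the faces $\mathcal F(w,\lambda)$.** Choose state coordinates with $w=e_1$ and $X_{11}=1$. Let $-\kappa$ be the other eigenvalue of $F$, and let $\sigma=X_{12}$. Solving (1) shows that $(\sigma,\kappa)\in\mathbb R\times(0,\infty)$ parameterizes the face, and that
$$X=\begin{bmatrix}1\\\sigma\end{bmatrix}\begin{bmatrix}1\\\sigma\end{bmatrix}^\top+\frac{\varphi(\sigma)}{\kappa}e_2e_2^\top,\qquad\varphi(\sigma)=\tfrac12\begin{bmatrix}-\sigma\\1\end{bmatrix}^\top W\begin{bmatrix}-\sigma\\1\end{bmatrix}.\tag{12}$$
By Lemma 4(3), $\sigma$ is affine on the face, and $Xw$ solves $\dot b=\Theta b$.

The face contains no full line on which $\sigma$ varies. On such a line, each $b^\top X^{-1}b$ would be concave and nonnegative, hence constant. By polarization, $b^\top w$ would be constant, so we could take $b=(0,b_2)\neq0$. Then $b_2$ and $\kappa b_2$ would be affine and nonvanishing, hence constant. But $b^\top X^{-1}b=b_2^2\kappa/\varphi(\sigma)$ would then vary, a contradiction.

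The face is convex, and $\sigma$ takes every real value on it. It therefore has recession directions with $\dot\sigma\ge0$ and with $\dot\sigma\le0$. By the previous paragraph, it has one with $\dot\sigma=0$. So each slice $\{\sigma=\text{const}\}$ is unbounded.

On a slice, $Xw$ and $FXw$ are constant. For a solution $b$ independent of $Xw$,
$$|\lambda|\kappa=\frac{\det[FXw,\ Fb]}{\det[Xw,\ b]}$$
is a ratio of affine functions. It tends to $0$ or $\infty$ at an infinite end of the slice. Thus $1/\kappa$ or $\kappa$ is affine. By (12), $X$ or $FXF^\top$ is affine on the slice. Since $\ddot\Sigma\succeq0$, this means $\ddot\Sigma E_i^\top=0$ for $i=1$ or $i=2$. The direction of the slice is $\dot K=u_0y^\top$, with $w^\top Bu_0=0$ and $y^\top Xw=0$.

**Step 3: other input directions.** Let $F$ have distinct real eigenvalues $\lambda_1,\lambda_2$, with left eigenvectors satisfying $w_1^\top Ww_2\ne0$. Such gains form a nonempty open set. For $j=1,2$, Step 2 gives a vector $y_j\perp Xw_j$ and an index $i_j$.

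For a left eigenpair $(w,\lambda)$, equations (2) and (3) give
$$w^\top E_2\ddot\Sigma E_2^\top w+\lambda^2\,w^\top E_1\ddot\Sigma E_1^\top w=2d^\top Xd.\tag{13}$$
By Lemma 4(3), both terms on the left depend only on $d$.

Put $i=i_1$, and consider $\dot K=uy_1^\top$ with $w_2^\top Bu\ne0$. For $w=w_2$, its vector $d$ is a multiple of that of the first slice direction. Hence $\ddot\Sigma E_i^\top w_2=0$. By (3), $E_i\ddot\Sigma E_l^\top w_2=0$ for both $l=1,2$.

By (2), $\ddot\Sigma(E_2-FE_1)^\top=z(Bu)^\top$ for some vector $z$. Multiplying by $E_i$ and $w_2$ gives $E_iz=0$. Substituting in (3), we see that $E_i\ddot\Sigma E_i^\top$ solves the homogeneous Lyapunov equation for $F$ or $F^{-1}$. So it vanishes. By continuity, and the same argument for $j=2$,
$$\ddot\Sigma E_{i_j}^\top=0\quad\text{in every direction }uy_j^\top.$$

**Step 4: conclusion.** Suppose $i_1\ne i_2$. Polarize (13) on the pair $uy_1^\top$, $uy_2^\top$. Each term on the left is a positive semidefinite form that vanishes on one of the two directions, so $y_1^\top Xy_2=0$. In the plane, this is equivalent to $w_1^\top Xw_2=0$, and hence to $w_1^\top Ww_2=0$. This was excluded.

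So $i_1=i_2=i$. The positive semidefinite form $h\mapsto\operatorname{Tr}(E_i\ddot\Sigma E_i^\top)$ vanishes on a spanning set of directions, hence identically. For each $i$, the gains at which this happens form a closed set. The two sets cover an open set, so one of them has interior. There $c_i$ is locally affine in $\xi$, and the identity principle extends this to $\Omega$. ∎
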